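# Tight Bounds for MDPs with Unawareness in Robotics

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous control problem can be approximated by a sequence of MDPs with unawareness (MDPUs), one for each discretization level, in which the useful actions have to be discovered. Rong, Halpern, and Saxena showed that $\alpha$-optimal play can then be learned in polynomial time, provided that every attempt at discovery succeeds with probability at least $\beta$. We determine the polynomial, up to logarithmic factors. Suppose that level $l$ is fine enough, and has $S$ states, $A$ useful actions, and return mixing time $T$. Then the time needed is of order $lSA(T+1/\beta)/\alpha^2$. It is of order $lSA(T+1/\alpha+1/\beta)/\alpha$ if the reward lost in an initial warm-up is forgiven. One algorithm attains both bounds without knowing $l$, $S$, $A$, $T$, or $\beta$. The upper bounds follow from a theorem that puts no condition on the discovery probabilities and counts only the actions found before a good policy becomes available. It thus applies even when there are infinitely many useful actions.

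## 1 INTRODUCTION

A robot that learns a motor task has three problems to solve at once. It must decide how finely to discretize its states, its controls, and time. It must find the few control sequences that do something useful. And it must learn what those sequences do, well enough to combine them into a good policy.

Halpern, Rong, and Saxena (2010) (HRS below) introduced *MDPs with unawareness* (MDPUs) to model the last two problems. In an MDPU, the decision maker (DM) starts with only some of the actions, and can spend time looking for others. Rong, Halpern, and Saxena (2016) (RHS below) added the first problem, by describing a continuous task as a sequence of MDPUs. They proved that $\alpha$-optimal play can be learned in time polynomial in $1/\alpha$, the first adequate level $l$, its numbers of states and actions $|S_l|$ and $|A_l|$, its return mixing time $T^l$, and the inverse of a lower bound $\beta$ on the discovery probability.

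This leaves open how the three problems interact. For example, it does not say whether the difficulty of discovering actions multiplies the difficulty of learning about them, or whether the DM really has to find all the useful actions.

In this paper, we answer these questions. We show that the DM's average reward is within $\alpha$ of optimal at all times after
$$\tilde O\!\left(\frac{l\,|S_l|\,|A_l|\,(T^l+1/\beta)}{\alpha^2}\right),$$
and that she is already playing near-optimally after a warm-up of length
$$\tilde O\!\left(\frac{l\,|S_l|\,|A_l|\,(T^l+1/\alpha+1/\beta)}{\alpha}\right).$$
The failure probability and the length of a time slice enter only through logarithms, and there are no additional lower-order terms. We prove matching lower bounds for algorithms that, like that of RHS, are not tuned to the parameters.

Both upper bounds are cases of a more general theorem. In it, $|A_l|$ is replaced by the position of the needed actions in the order of discovery, and $|A_l|/\beta$ by the time that it takes to find them. The algorithm need not know the discovery probabilities, and nothing is required of them at levels other than $l$.

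## 2 MDPUS AND DISCRETIZATION: A REVIEW

We describe here the part of the RHS framework that we need. A *family* is a sequence $M_1,M_2,\ldots$ of MDPUs, called *levels*. Level $i$ has a finite set $S_i$ of states, a set $A_i$ of useful actions, and a time slice $\tau_i$, which the DM knows. We allow $A_i$ to be infinite. Each action $a$ has a length $|a|$ that is a positive multiple of $\tau_i$. Playing $a$ at $s$ produces a reward $r$ and a next state $s'$, drawn from an unknown distribution with finite support that depends only on $(i,s,a)$.

Action lengths and reward rates are bounded. We take these two bounds to be known, and choose units so that $|a|\le1$ and $|r|\le|a|$.

The DM can play only actions that she is aware of, together with the *explore* action $a_0$. This action takes one unit of time, earns nothing, and leaves the state unchanged. It may reveal one new action at the current state and level. If $j$ actions remain to be found there, and the last $t-1$ attempts there have failed, it does so with probability $D_i(j,t)$, which is nondecreasing in $j$. Let $\Psi_i(t)=\sum_{t'\le t}D_i(1,t')$. The results of exploring are independent of the outcomes of the other actions.

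At each state of each level, the DM keeps a *list* of actions. It begins with those that she knows initially, and continues with the others in the order in which she finds them.

As in the analysis of RHS, the DM may change levels between actions, and at level $i$ she interacts with $M_i$. Our upper bounds allow the state in which she enters a level to depend on the history in any way. She has no reset action, and we do not assume that states are reachable from one another.

A policy $\pi$ at level $i$ maps states to actions of the underlying MDP. Let $U(s,\pi,t)$ be $1/t$ times the expected reward of the actions that $\pi$ completes by time $t$, starting from $s$. Let $U(\pi)=\min_s\lim_{t\to\infty}U(s,\pi,t)$. The *$\epsilon$-return mixing time* of $\pi$ (Kearns and Singh 2002) is the least $T\ge1$ such that $U(s,\pi,t)\ge U(\pi)-\epsilon$ for all $s$ and all $t\ge T$. We write $U^*$ for the optimal value of the continuous problem. The main results of RHS can be summarized as follows.

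**Theorem 2.1 (RHS):** *Let $l$ be the first level whose optimal policy has value at least $U^*-\alpha/2$, and let $T^l$ be the return mixing time of that policy. If $D_i(1,t)\ge\beta$ for all $i$ and $t$, then $\alpha$-optimal play can be learned with probability $1-\delta$ in time polynomial in $l$, $|S_l|$, $|A_l|$, $T^l$, $1/\beta$, $1/\alpha$, $1/\delta$, and the largest reward. With brute-force search through a set $A_l'$ of potential actions, the same holds with $|A_l'|$ in place of $|A_l|$ and $1/\beta$.*

A DM who follows a single trajectory may never see some of the states. So, as in HRS, success is measured by the reward that she collects. Let $R(t)$ be the total reward of the actions that she has completed by time $t$.

**Definition 2.2:** Fix $\delta$. An algorithm has *learning time* at most $t_0$ for the value $w$ if, with probability at least $1-\delta$,
$$R(t)\ge wt\quad\text{for all }t\ge t_0.$$
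It has *warm-up time* at most $t_0$ for $w$ if there is a deterministic $t'\le t_0$ such that, with probability at least $1-\delta$,
$$R(t)-R(t')\ge w(t-t')\quad\text{for all }t\ge2t'.$$

The first notion is the criterion of HRS, applied to the realized reward. The second measures when good play begins, without asking the DM to make up for her earlier losses.

## 3 LEARNING ACROSS DISCRETIZATION LEVELS

The algorithm of RHS enumerates guesses for the level and its parameters, and gives each guess a share of the *time*. Our algorithm, which we call ASPIRE, gives each guess a share of the *reward that the DM can afford to lose*. A guess that is doing well is never interrupted to make room for another.

**Benchmarks:** We first say what the DM competes with. For this purpose, we fix the results of all plays of $a_0$ in advance, separately for each state of each level.

**Definition 3.1:** Let $T\ge1$, and let $m$ and $E$ be positive integers. An *$(l,v,T,m,E)$-benchmark* is a policy $\pi$ at level $l$ such that, for every $s\in S_l$,

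1. $U(s,\pi,t)\ge v$ for all $t\ge T$; and
2. once $a_0$ has been played $E$ times at $s$, the action $\pi(s)$ is among the first $m$ on the list at $s$.

A benchmark need not be optimal, even at its own level.

**Shortfall:** Given a *target* $u\in[-1,1]$, the *shortfall* of a sequence of actions is $u$ times its total length, minus its total reward. In the appendix we give a subroutine $\mathrm{HOLD}(N,n,\delta)$ that plays up to $n$ actions in an MDP with at most $N$ state-action pairs, where each action incurs a cost in $[-1,1]$. Under a condition stated there, with probability $1-\delta$ its total cost never exceeds
$$\Gamma(N,n,\delta)=C_0N\ln^6(Nn/\delta),$$
where $C_0\ge1$ is an absolute constant. We take the cost of an action to be its shortfall divided by a scale $W$. We show that the condition holds if the actions of a benchmark are available, $W\ge4000T$, and $u\le v-4000/W$. So a target $\alpha$ below $v$ needs a scale of order only $T+1/\alpha$. (Cutting time into intervals of length $T$ and applying Azuma's inequality would give $T/\alpha$.)

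**Epochs:** ASPIRE takes $\alpha$ and $\delta$ as input, and begins by playing $a_0$ once. For $k\ge0$, *epoch $k$* consists of the actions that start at a time in $[2^k,2^{k+1})$. When an epoch ends, whatever is in progress is abandoned, and only the lists are kept. The budget of epoch $k$ is
$$B=\frac{\alpha2^k}{32(k+1)}.$$
A *guess* is a triple $(i,\sigma,\mu)$, where $1\le i\le2^k$ and $\sigma,\mu\in\{1,2,4,\ldots,2^k\}$. Its components stand for $l$, $|S_l|$, and $m$. For each guess, let
$$b=\frac{B}{2i(k+1)^3},\qquad n=\lceil2^k/\tau_i\rceil+1,\qquad W=\frac{b}{2\,\Gamma(\sigma\mu,n,\delta4^{-k-1})}.$$
The guess is *admissible* if $W\ge2$, which implies that $b\ge4\sigma$. If no guess is admissible, the DM plays $a_0$ throughout the epoch.

**Runs:** A *run* of an admissible guess with target $u$ takes place at level $i$, and uses a fresh copy of $\mathrm{HOLD}(\sigma\mu,n,\delta4^{-k-1})$. The first time that the run visits a state, the DM plays $a_0$ there $\lfloor b/(2\sigma)\rfloor$ times. She then gives HOLD the first $\mu$ actions on the list at that state, or the whole list if it is shorter. HOLD chooses all other actions, and is charged $(u|a|-r)/W$ for each.

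The run *fails* as soon as its shortfall, including that of the plays of $a_0$, exceeds $b$. It also fails if it meets more than $\sigma$ states, or a state whose list is still empty after exploring.

**Trials:** A *trial* with target $u$ and time limit $t$ runs the admissible guesses in a fixed order, moving to the next when one fails. It stops and *succeeds* as soon as it has lasted for time at least $t$. It *fails* if all its runs fail before then.

An epoch is a sequence of trials. Before each one, let $t-1$ be the time spent in the epoch so far, $R$ the reward collected in it, and $q$ the number of successful trials in it. The next trial has time limit $t$ and target
$$u=\min\{1,\ (R+3qB)/t\}.\tag{1}$$

We can now state our main result. All proofs are in the appendix.

**Theorem 3.2:** *Let $\alpha,\delta\in(0,1/2]$, and suppose that there is an $(l,v,T,m,E)$-benchmark. Let*
$$\Lambda=\ln\frac{l\,|S_l|\,(mT+E)}{\alpha\delta\tau_l}.$$
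*Then, for the value $v-\alpha$, ASPIRE has*
$$\text{learning time }\ O\!\left(\Lambda^{11}\,\frac{l\,|S_l|\,(mT+E)}{\alpha^2}\right)$$
*and*
$$\text{warm-up time }\ O\!\left(\Lambda^{10}\,\frac{l\,|S_l|\,\big(m(T+1/\alpha)+E\big)}{\alpha}\right).$$
*The constants are absolute.*

We have not tried to reduce the powers of $\Lambda$, and write $\tilde O$ for bounds that omit them. The computation needed for an action at level $i$ is polynomial in the current time and $1/\tau_i$, counting arithmetic, $\exp$, and $\ln$ as unit operations. In particular, ASPIRE runs in polynomial time when time is counted in steps.

To compare with Theorem 2.1, let $l$ be any level whose optimal policy has value at least $U^*-\alpha/2$, and let $T^l$ be the $(\alpha/4)$-return mixing time of that policy. In the next two corollaries, ASPIRE is given the inputs $\alpha/4$ and $\delta/2$, and the times are for the value $U^*-\alpha$. We start with brute-force exploration, which examines one potential action each time $a_0$ is played.

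**Corollary 3.3:** *With brute-force exploration at level $l$, the learning time is*
$$\tilde O\big(l\,|S_l|\,(|A_l|T^l+|A_l'|)/\alpha^2\big),$$
*and the warm-up time is $\tilde O\big(l\,|S_l|\,(|A_l|(T^l+1/\alpha)+|A_l'|)/\alpha\big)$.*

Thus the mixing time multiplies only the number of useful actions, even without a teacher. The next corollary covers the case in which there is one.

**Corollary 3.4:** *If $D_l(1,t)\ge\beta$ for all $t$, then the learning time is*
$$\tilde O\big(l\,|S_l|\,|A_l|\,(T^l+1/\beta)/\alpha^2\big),$$
*and the warm-up time is $\tilde O\big(l\,|S_l|\,|A_l|\,(T^l+1/\alpha+1/\beta)/\alpha\big)$. More generally, if $\Psi_l$ is unbounded, then the bounds of Theorem 3.2 hold with $T=T^l$, $m=|A_l|$, and*
$$E=|A_l|\cdot\min\{t:\Psi_l(t)\ge\ln(2|S_l||A_l|/\delta)\}.$$

In a task such as walking, many different actions may serve equally well. The number of useful actions then drops out of the bound.

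**Corollary 3.5:** *Suppose that each state of level $l$ has a set of* good *actions, such that every policy made up of good actions satisfies condition 1 of Definition 3.1. Suppose that the lists at level $l$ are initially empty, and that each play of $a_0$ at a state reveals a good action with conditional probability at least $p$, until one has been found there. Then ASPIRE, given $\alpha$ and $\delta/2$, has learning time $\tilde O(l\,|S_l|\,T/(p\alpha^2))$ for $v-\alpha$, even if $A_l$ is infinite.*

Finally, if bounds on $l$, $|S_l|$, $T$, $m$, and $E$ are known, the DM can skip the early epochs. Her learning time then has the same order as the warm-up time in Theorem 3.2.

## 4 LOWER BOUNDS

By the last remark, a matching lower bound on the learning time must use the fact that the parameters are unknown. We express this by requiring the algorithm to do well on problems where there is nothing to learn.

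In this section, $U^*$ is the largest value of a policy at any level. Call a family *easy* if $U^*=1/4$, $\tau_1=1$, and level 1 has one state and one action, which is known initially and earns $1/4$. By Theorem 3.2, the learning time of ASPIRE on easy families is bounded by a function of $\alpha$ and $\delta$ alone.

**Theorem 4.1:** *Let $\alpha\le1/16$ and $\delta\le1/8$. Suppose that an algorithm has learning time or warm-up time at most $t_0$ for $U^*-\alpha$ on every easy family. Let $l\ge2$, $d\ge1$, $k\ge1$, and $T\ge16(d+1)$ be integers, and let $\beta\in(0,1]$. Put $N_0=(l-1)2^dk$, and suppose that $N_0\ge1200$ and $N_0(T+1/\beta)\ge300t_0$.*

*Consider the families in which some level $i\le l$ has at most $2^d+2$ states, at most $k+2$ actions, $\tau_i\ge\alpha/3$, $D_i(1,t)\ge\beta$, and a policy of value $U^*$ with $(\alpha/4)$-return mixing time at most $T$. On these families, the algorithm's worst-case times for $U^*-\alpha$ are*
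$$\text{learning time }\ \Omega\!\left(\frac{N_0(T+1/\beta)}{\alpha^2}\right),\qquad \text{warm-up time }\ \Omega\!\left(\frac{N_0(T+1/\alpha+1/\beta)}{\alpha}\right).$$

Since $N_0$ is of order $l\,|S_l|\,|A_l|$, both bounds in the first part of Corollary 3.4 are tight up to logarithmic factors, in all six parameters at once. Like the bound in Theorem 2.1, these bounds involve no rate at which the levels approach one another. With a known modulus of continuity, one might do better by sharing information between levels.

## 5 RELATED WORK

Learning in time polynomial in the return mixing time goes back to $E^3$ (Kearns and Singh 2002) and RMAX (Brafman and Tennenholtz 2002). The URMAX algorithm of HRS, which RHS use at each level, is built on RMAX. As HRS present it, RMAX plays a state-action pair on the order of $(|S|T/\epsilon)^3$ times before treating it as known. Innes and Lascarides (2019) prove convergence for factored MDPs with unawareness when an expert gives advice. We know of no earlier tight bounds for the problem of RHS. The idea that a learner need examine only enough actions to include a good one is familiar from bandits with infinitely many arms (see, e.g., Carpentier and Valko 2015).

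Most recent work on average reward concerns a single weakly communicating MDP whose actions are known and take unit time. Its bounds are stated in terms of the span $H$ of the optimal bias. Boone and Zhang (2024) obtain the optimal leading term $\sqrt{H|S||A|t}$ in the regret with an efficient algorithm. Zamir, Zurek, and Chen (2026) reduce the lower-order term to $H|S|^2|A|$ if $H$ is known, and to $H^2|S|^3|A|$ if it is not. In that setting $T=O((H+1)/\alpha)$, so our warm-up time is at most of the order of the learning times that these bounds give, up to logarithms. Our learning time is incomparable with theirs. Fruit and Lazaric (2017) give regret bounds for actions with durations. None of these papers considers discovery or multiple levels.

Choosing a level is a form of model selection. Maillard et al. (2013) and Nguyen et al. (2013) choose among finitely and infinitely many state representations, respectively. We borrow from them the idea of abandoning a model when it earns less than it promised. Our division of the budget is related to regret balancing (Abbasi-Yadkori, Pacchiano, and Phan 2020). Masoumian and Wright (2024) apply regret balancing to average reward, for finitely many nested models and a known bound on $H$. Their regret grows as $(H|S||A|)^{3/2}\sqrt t$ times the number of models. Learning to meet a *given* target is known as satisficing (Hajiabolhassan and Ortner 2023); rule (1) removes the need to be given one.

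Our proofs also use several known techniques:

- HOLD evaluates actions by the exponential criterion of Howard and Matheson (1972).
- It uses fresh data each time a count doubles, and its analysis takes a union bound over the possible orders of the doublings. Both ideas are due to Zhang et al. (2024), who use them in MDPs where no state recurs within an episode.
- To handle recurring states, we freeze the value function at some states, as Agarwal, Kakade, and Yang (2020) do at one state. We combine this with a description-length argument of the kind used by Dwork et al. (2015).
- Our lower bound rests on the fact that doing well on an easy problem limits how much an algorithm can explore. Lattimore (2015) and Zamir, Zurek, and Chen (2026) use the same principle.

## 6 CONCLUSION

We have determined, up to logarithmic factors, how long it takes to learn to play near-optimally in a family of MDPUs. Not knowing the right level costs a factor of $l$. The costs of discovering actions and of learning about them add. Actions that would be found only after a good policy is available cost nothing.

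Our algorithm uses a known bound on the reward rate, whereas URMAX searches over such bounds. And, like RHS, we treat each level as an MDPU with which the DM can interact. The discretized observations of a physical robot are only approximately Markov, and it would be interesting to know how large an error of this kind the bounds can tolerate.

## References

Abbasi-Yadkori, Y., A. Pacchiano, and M. Phan (2020). Regret balancing for bandit and RL model selection. arXiv:2006.05491.

Agarwal, A., S. Kakade, and L. F. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. In *Proc. COLT*.

Boone, V. and Z. Zhang (2024). Achieving tractable minimax optimal regret in average reward MDPs. In *Proc. NeurIPS*.

Brafman, R. I. and M. Tennenholtz (2002). R-MAX: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research 3*, 213–231.

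Carpentier, A. and M. Valko (2015). Simple regret for infinitely many armed bandits. In *Proc. ICML*.

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. In *Proc. NIPS*.

Fruit, R. and A. Lazaric (2017). Exploration-exploitation in MDPs with options. In *Proc. AISTATS*.

Hajiabolhassan, H. and R. Ortner (2023). Online regret bounds for satisficing in MDPs. In *European Workshop on Reinforcement Learning*.

Halpern, J. Y., N. Rong, and A. Saxena (2010). MDPs with unawareness. In *Proc. UAI*, pp. 228–235.

Howard, R. A. and J. E. Matheson (1972). Risk-sensitive Markov decision processes. *Management Science 18*, 356–369.

Innes, C. and A. Lascarides (2019). Learning factored Markov decision processes with unawareness. In *Proc. UAI*.

Kearns, M. and S. Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning 49*, 209–232.

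Lattimore, T. (2015). The Pareto regret frontier for bandits. In *Proc. NIPS*.

Maillard, O.-A., P. Nguyen, R. Ortner, and D. Ryabko (2013). Optimal regret bounds for selecting the state representation in reinforcement learning. In *Proc. ICML*.

Masoumian, A. and J. R. Wright (2024). Model selection for average reward RL with application to utility maximization in repeated games. arXiv:2411.06069.

Nguyen, P., O.-A. Maillard, D. Ryabko, and R. Ortner (2013). Competing with an infinite set of models in reinforcement learning. In *Proc. AISTATS*.

Rong, N., J. Y. Halpern, and A. Saxena (2016). MDPs with unawareness in robotics. In *Proc. UAI*. Also arXiv:2005.10381.

Zamir, G., M. Zurek, and Y. Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

Zhang, Z., Y. Chen, J. D. Lee, and S. S. Du (2024). Settling the sample complexity of online reinforcement learning. In *Proc. COLT*.

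## Appendix

We first show that a benchmark rarely falls far behind a slightly lower target. We then describe and analyze HOLD, prove Theorem 3.2 and its corollaries, and end with Theorem 4.1. Throughout, $\|\cdot\|$ is the maximum norm, and unnamed constants are absolute.

### A.1 From mixing times to certificates

**Lemma A.1:** *Let $X_0,X_1,\ldots$ be a finite Markov chain with transition matrix $P$, and let $g$ be a function on its states with $|g|\le1$. Put $G_n=\sum_{k<n}g(X_k)$ and $V_n(x)=\mathbb E_xG_n$. Suppose that $H\ge1$ is an integer and that $V_n(x)\ge0$ for all $x$ and all $n\ge H$. Then $Z=\sup_{n\ge0}(-G_n)$ satisfies $\mathbb E_x\exp(Z/(400H))\le e$ for all $x$.*

**Proof:** Let $f=H^{-1}\sum_{n=H}^{2H-1}V_n$, so that $0\le f\le2H$. Since $g+PV_n=V_{n+1}$,
$$\phi:=g+Pf-f=(V_{2H}-V_H)/H=P^HV_H/H\ge0.$$
Put $I_n=\sum_{k<n}\phi(X_k)$ and $M_n=\sum_{k<n}\big(f(X_{k+1})-Pf(X_k)\big)$. Then $I$ is nondecreasing, $M$ is a martingale, and
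$$G_n=I_n+M_n+f(X_0)-f(X_n).\tag{2}$$

We bound the variance of $M$ in terms of $I$. Let $\nu$ be a bounded stopping time. For each $n$, the Markov property gives
$$\mathbb E\sum_{k<\nu}V_n(X_k)=\mathbb E\sum_{k<\nu}(G_{k+n}-G_k)=\mathbb E\sum_{j<n}(G_{\nu+j}-G_j)\le n\,\mathbb EG_\nu+n^2.$$
By (2), $\mathbb EG_\nu\le\mathbb EI_\nu+2H$. Averaging over $H\le n<2H$, we get
$$\mathbb E\sum_{k<\nu}f(X_k)\le2H\,\mathbb EI_\nu+8H^2.$$
Since $f\ge0$ and $f-Pf=g-\phi\le1$, we have $f^2-(Pf)^2\le2f$. Therefore
$$\mathbb EM_\nu^2=\mathbb E\big[f(X_\nu)^2-f(X_0)^2\big]+\mathbb E\sum_{k<\nu}\big(f^2-(Pf)^2\big)(X_k)\le4H\,\mathbb EI_\nu+20H^2.\tag{3}$$

Let $y=97$. For $j\ge0$, let $\nu_j$ be the first $n$ with $I_{n+1}>2^jyH$, or $\infty$ if there is none. This is a stopping time, because $I_{n+1}$ is determined by $X_0,\ldots,X_n$.

Suppose that $G_n\le-99H$ for some $n$. By (2), $-M_n\ge I_n+yH$. If $j$ is least such that $I_n\le2^jyH$, then $n\le\nu_j$ and $-M_n\ge2^{j-1}yH$. Apply Doob's maximal inequality and (3) to $\min(\nu_j,n')$, and let $n'\to\infty$. This gives
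$$\Pr(G_n\le-99H\text{ for some }n)\le\sum_{j\ge0}\frac{4\cdot2^jy+20}{4^{j-1}y^2}=\frac{32}{y}+\frac{320}{3y^2}<\frac1e.$$

This holds from every starting state. At the first time that $G_n\le-99H$, we have $G_n>-100H$. So, by the strong Markov property, $\Pr(Z\ge100Hj)\le e^{-j}$ for every integer $j\ge0$. Hence $Z/(100H)$ is stochastically at most 1 plus a standard exponential variable, and $\mathbb E\exp(Z/(400H))\le\frac43e^{1/4}<e$. ∎

A *cost problem* is a finite MDP with state set $S$, in which each state has at least one action, and playing a pair $p=(s,a)$ produces a random outcome $(c,s')\in[-1,1]\times S$. For $h:S\to[0,1]$ and $\theta>0$, let
$$\rho^p_\theta(h)=\theta^{-1}\ln\mathbb E\exp\big(\theta(c+h(s'))\big).$$
This is nondecreasing in $\theta$ and in $h$, and is 1-Lipschitz in $h$. A *certificate* is a function $h^*:S\to[0,1]$ together with a policy $\pi$ such that $\rho_1^{(s,\pi(s))}(h^*)\le h^*(s)$ for all $s$.

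**Lemma A.2:** *Let $\pi$ satisfy condition 1 of Definition 3.1. Suppose that $W\ge4000T$, $u\in[-1,1]$, and $u\le v-4000/W$. Restrict level $l$ to finitely many actions at each state $s$, including $\pi(s)$, and let the cost of an action be $(u|a|-r)/W$. Then the resulting cost problem has a certificate.*

**Proof:** Write $\tau=\tau_l$. Follow $\pi$, and spread the reward of each action evenly over its time slices. We get a finite Markov chain with one step per slice. Its state consists of the state at which the current action $a$ began, the outcome $(r,s')$ of that action, and the number of its slices that have passed. Let $g=(r/|a|-u)/2$. Then $|g|\le1$, and $2\tau G_n$ is the spread reward of the first $n$ slices minus $un\tau$.

Start this chain anywhere, and suppose that $n\tau\ge T+1$. The rest of the current action takes time at most 1, and contributes at least $-2$ to $2\tau G_n$. Over the remaining time $t'\ge n\tau-1\ge T$, the expected spread reward is at least $vt'-1$. Thus
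$$2\tau V_n\ge(v-u)(n\tau-1)-3.$$
Put $W_0=W/4000$, so that $W_0\ge T\ge1$ and $v-u\ge1/W_0$. Then Lemma A.1 applies with $H=\lceil(1+3W_0)/\tau\rceil$. Since $H\tau\le5W_0$, we have $2\tau/W\le1/(400H)$.

Let $Z^*$ be the supremum over $j\ge0$ of the total cost of the first $j$ actions of $\pi$. Then $0\le Z^*\le2\tau Z/W$, so $h^*(s)=\ln\mathbb E_se^{Z^*}$ lies in $[0,1]$. Moreover, $Z^*$ is at least the first cost plus the corresponding supremum for the rest of the trajectory. Hence $e^{h^*(s)}\ge\mathbb Ee^{c+h^*(s')}$. ∎

### A.2 The subroutine HOLD

We need the following form of Bernstein's inequality, in which a small change of $\theta$ absorbs the variance.

**Lemma A.3:** *There is a constant $\kappa>0$ with the following property. Let $\xi\in[-1,2]$ be a random variable, let $\rho_\theta=\theta^{-1}\ln\mathbb Ee^{\theta\xi}$, and let $\hat\rho_\theta$ be the same quantity for the empirical distribution of $k$ independent copies of $\xi$. If $1/2\le\theta-\eta<\theta+\eta\le1$, then the* deviation
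$$k\cdot\max\{0,\ \hat\rho_\theta-\rho_{\theta+\eta},\ \rho_{\theta-\eta}-\hat\rho_\theta\}$$
*is at least $y>0$ with probability at most $2e^{-\kappa\eta y}$.*

**Proof:** Let $\psi(\lambda)=\ln\mathbb Ee^{\lambda\xi}$. For $\lambda\in[0,1]$, $\psi''(\lambda)$ is the variance of $\xi$ under a distribution whose density with respect to the original one is at least $e^{-3}$. Hence, for $0<\theta\le1$,
$$\frac{d\rho_\theta}{d\theta}=\theta^{-2}\int_0^\theta\lambda\psi''(\lambda)\,d\lambda\ge\tfrac12e^{-3}\operatorname{Var}\xi.$$
The variable $\zeta=e^{\theta\xi-\psi(\theta)}$ has mean 1, lies in $[e^{-3},e^3]$, and has variance at most $e^6\operatorname{Var}\xi$. Its sample mean $\bar\zeta$ satisfies $|\hat\rho_\theta-\rho_\theta|=|\ln\bar\zeta|/\theta\le2e^3|\bar\zeta-1|$. So a deviation of at least $y$ implies that
$$|\bar\zeta-1|\ge z:=\tfrac14e^{-6}\,(\eta\operatorname{Var}\xi+y/k).$$
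By Bernstein's inequality, this has probability at most $2\exp\big(-kz^2/(2\operatorname{Var}\zeta+e^3z)\big)$. The result follows, since $\operatorname{Var}\zeta=O(z/\eta)$ and $kz=\Omega(y)$. ∎

We now define $\mathrm{HOLD}(N,n,\delta)$, for $n\ge2$ and $\delta\le1/2$. Let
$$L=\lceil\log_2N\rceil+2,\qquad\eta=\frac1{4L},\qquad\theta_j=1-(2j-1)\eta\quad(1\le j\le L).$$
Note that $\theta_1+\eta=1$, $\theta_{j+1}+\eta=\theta_j-\eta$, and $\theta_L-\eta=1/2$.

The successive outcomes of each pair $p$ are divided into *blocks* $x=(p,q)$, for $0\le q\le\log_2n$. Block $x$ consists of $L$ consecutive *batches* of $n_x=2^q$ outcomes each. There are at most $N'=N(1+\log_2n)$ blocks. The *current* block of a pair is its most recently completed one. Each block has a *weight* $K_x$, which is initially
$$K_0=\lceil\ln(6LN'/\delta)/(\kappa\eta)\rceil.$$

Let $\hat\rho^{x,j}(h)$ be $\rho^p_{\theta_j}(h)$ computed from the empirical distribution of batch $j$ of $x$. If $x$ is the current block of $p$, let
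$$Q_p(h)=\max_{1\le j\le L}\big(\hat\rho^{x,j}(h)-jK_x/n_x\big).\tag{4}$$
If $p$ has no completed block, let $Q_p(h)=-\infty$. Define
$$(Fh)(s)=(1-1/n)\,\operatorname{clip}\big(\min_aQ_{(s,a)}(h)\big),$$
where clip is the projection onto $[0,1]$. The map $F$ is monotone, and is a $(1-1/n)$-contraction of $[0,1]^S$. Since $Fh$ vanishes at states that have not been visited, HOLD need not know $S$ in advance.

In a *pass*, HOLD computes $h$ by applying $F$ to the zero function $\lceil2n\ln n\rceil$ times, so that $\|Fh-h\|\le n^{-2}$. For $0\le j<L$, let $\mathcal B_j$ be the set of current blocks for which no index in $\{1,\ldots,j\}$ attains the maximum in (4) at $h$. There are two cases.

- If some $j\le L-2$ has $|\mathcal B_{j+1}|>|\mathcal B_j|/2$, then HOLD takes the least such $j$, doubles the weights of the blocks in $\mathcal B_{j+1}$, and makes another pass. We call $j$ the *index* of the pass.
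- Otherwise, HOLD *accepts* $h$, and the index of the pass is $L-1$. In this case $|\mathcal B_{L-1}|\le N2^{-(L-1)}<1$, so $\mathcal B_{L-1}$ is empty.

At the start, and whenever a block is completed, HOLD makes passes until it accepts. At a state $s$, it plays an action that minimizes $Q_{(s,a)}(h)$ for the most recently accepted $h$.

The purpose of the passes is to ensure that an accepted $h$ can be reconstructed without the last batch of any block. Those batches can then be used to test it.

**Proposition A.4:** *There is a constant $C_0$ such that, in any cost problem with at most $N$ pairs that has a certificate, the following holds with probability at least $1-\delta$. For every $k\le n$, the total cost of the first $k$ actions of $\mathrm{HOLD}(N,n,\delta)$ is at most $C_0N\ln^6(Nn/\delta)$.*

**Proof:** Put $\lambda=\ln(Nn/\delta)$. Then $L=O(\lambda)$, $N'=O(N\lambda)$, and $K_0=O(\lambda^2)$. We may suppose that the outcomes in all blocks are drawn independently in advance, and revealed as the pairs are played. Write $\operatorname{dev}_{x,j}(h)$ for the deviation in Lemma A.3 for batch $j$ of $x$, with $\xi=c+h(s')$ and $\theta=\theta_j$.

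*Step 1: an execution has a short record.* Each $\hat\rho^{x,j}(h)$ lies in $[-1,2]$. So if $K_x\ge3n_x$, then index 1 attains the maximum in (4), and $K_x$ is not doubled again. There are therefore $O(N\lambda^2)$ doublings in all. A pass that does not accept doubles at least one weight, so there are also $O(N\lambda^2)$ passes.

The *record* of an execution lists the block completions and the passes, in order. For each pass, it gives

- the index $j$ and the set $\mathcal B_j$;
- the value of $h$ at the state of each block in $\mathcal B_j$, rounded down to a multiple of $n^{-2}$; and
- the blocks whose weights are doubled.

In each pass, $|\mathcal B_j|$ is at most twice the number of weights doubled. So there is a deterministic bound $\chi=O(N\lambda^2)$ on the number of entries in a record. Each entry takes $O(\lambda)$ bits. Hence the number of possible records is $\exp(O(N\lambda^3))$.

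*Step 2: surrogates.* Fix a possible record $\omega$, and a pass in it with index $j$. The record determines the current blocks and their weights at that pass. Define a map $F'$ on $[0,1]^S$ as follows. At the state of a block in $\mathcal B_j$, it returns the recorded value. At the other states it is defined as $F$ is, but with the maximum in (4) restricted to indices at most $j$. (An empty maximum is $-\infty$.)

The map $F'$ is a $(1-1/n)$-contraction. Call its fixed point $h'$ the *surrogate* of the pass. For fixed $\omega$, it depends only on batches $1,\ldots,j$ of the blocks.

Suppose that $\omega$ is the actual record, and that $h$ is the function computed in the pass. By the definition of $\mathcal B_j$, we have $F'h=Fh$ at every state that has no block in $\mathcal B_j$. At the remaining states, $F'h$ is $h$ rounded. Thus $\|F'h-h\|\le n^{-2}$, and so
$$\|h'-h\|\le1/n.\tag{5}$$

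*Step 3: the deviations have a small sum.* For fixed $\omega$, let $Y_{x,j}$ be the largest value of $\operatorname{dev}_{x,j}(h')$ over the surrogates $h'$ of passes with index less than $j$, or 0 if there are none.

Condition on batches $1,\ldots,j-1$ of all the blocks. These surrogates are then fixed, so the variables $Y_{x,j}$ for different $x$ are independent. By integrating the tail bound in Lemma A.3, we get $\mathbb E\exp(\kappa\eta\operatorname{dev}_{x,j}(h')/2)\le3$ for each surrogate. Hence the conditional expectation of $\exp(\kappa\eta Y_{x,j}/2)$ is at most $3\chi$. Using this for $j=L,L-1,\ldots,1$ in turn gives
$$\mathbb E\exp\Big(\frac{\kappa\eta}2\sum_{x,j}Y_{x,j}\Big)\le(3\chi)^{LN'}.$$
Now apply Markov's inequality, and take a union bound over the possible records. With probability at least $1-\delta/3$, all of them, and in particular the actual one, satisfy
$$\sum_{x,j}Y_{x,j}=O(N\lambda^4).\tag{6}$$
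From now on, $Y_{x,j}$ refers to the actual record.

*Step 4: the weights have a small sum.* Suppose that the weight $K$ of a block $x=(p,q)$ is doubled in a pass of index $j$. Then $x\in\mathcal B_{j+1}$, so the maximum in (4) is attained at some $j'\ge j+2$. Comparing the terms $j'$ and $j+1$, and using (5), we get
$$\frac K{n_x}\le\hat\rho^{x,j'}(h)-\hat\rho^{x,j+1}(h)\le\rho^p_{\theta_{j'}+\eta}(h')-\rho^p_{\theta_{j+1}-\eta}(h')+\frac{Y_{x,j'}+Y_{x,j+1}}{n_x}+\frac2n.$$
Since $\theta_{j'}+\eta\le\theta_{j+1}-\eta$ and $n_x\le n$, it follows that $K\le\sum_jY_{x,j}+2$. So the final weight $\bar K_x$ is at most $K_0+2\sum_jY_{x,j}+4$. By (6),
$$\sum_x\bar K_x=O(N\lambda^4).\tag{7}$$

*Step 5: optimism.* Let $(h^*,\pi)$ be a certificate. By Lemma A.3 and the choice of $K_0$, with probability at least $1-\delta/3$ we have $\operatorname{dev}_{x,j}(h^*)\le K_0$ for all $x$ and $j$. Then $Q_{(s,\pi(s))}(h^*)\le h^*(s)$ for every $s$, in every pass. Thus $Fh^*\le h^*$, and by monotonicity every computed $h$ satisfies $h\le h^*$.

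Let $p$ be the pair that HOLD plays at $s$ when the accepted function is $h$. Then $Q_p(h)\le Q_{(s,\pi(s))}(h^*)\le1$. So clipping does not decrease $Q_p(h)$, and
$$Q_p(h)\le(Fh)(s)+1/n\le h(s)+2/n.\tag{8}$$

*Step 6: the total cost.* Let $s_t$, $p_t$, $c_t$, and $h_t$ be the state, pair, cost, and accepted function for the $t$th action. Put $d_t=\rho^{p_t}_{1/2}(h_t)-h_t(s_t)$.

At most $LN$ actions use a pair with no completed block, and for these $d_t\le2$. Otherwise, let $x$ be the current block of $p_t$. The pass that accepted $h_t$ has index $L-1$, so $Y_{x,L}$ bounds the deviation of batch $L$ on its surrogate. Using (5) twice, and then (4) and (8), we get
$$d_t\le\hat\rho^{x,L}(h_t)+\frac{Y_{x,L}}{n_x}+\frac2n-h_t(s_t)\le\frac{L\bar K_x+Y_{x,L}}{n_x}+\frac4n.$$
A pair is played at most $2Ln_x$ times while $x$ is its current block. By (6) and (7), for all $k\le n$,
$$\sum_{t\le k}d_t\le2LN+2L\sum_x(L\bar K_x+Y_{x,L})+4=O(N\lambda^6).$$

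By the definition of $d_t$, the process
$$\exp\Big(\tfrac12\sum_{t\le k}\big(c_t+h_t(s_{t+1})-h_t(s_t)-d_t\big)\Big)$$
is a nonnegative martingale of mean 1 with respect to the observed history. By Ville's inequality, with probability at least $1-\delta/3$ it never exceeds $3/\delta$. Finally, $h_t$ changes at most $N'$ times, so $\sum_{t\le k}(h_t(s_t)-h_t(s_{t+1}))\le N'+1$. On the intersection of the three events,
$$\sum_{t\le k}c_t\le\sum_{t\le k}d_t+2\ln(3/\delta)+N'+1=O(N\lambda^6)$$
for all $k\le n$. ∎

### A.3 The upper bounds

**Proof of Theorem 3.2:** We may assume that $v\in[-1,1]$. Put
$$X=l\,|S_l|\,(mT+E),\qquad Y=l\,|S_l|\,m,\qquad\Lambda_k=k+\ln\frac{2|S_l|m}{\delta\tau_l}.$$
We must show that the learning time is $O(\Lambda^{11}X/\alpha^2)$ and that the warm-up time is $O(\Lambda^{10}(X/\alpha+Y/\alpha^2))$.

The *right guess* is $(l,\sigma,\mu)$, where $\sigma$ and $\mu$ are the least powers of 2 with $\sigma\ge|S_l|$ and $\mu\ge m$. Its parameters in epoch $k$ satisfy
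$$W=\Omega\Big(\frac{\alpha2^k}{Y\Lambda_k^{10}}\Big),\qquad\frac b{2\sigma}=\Omega\Big(\frac{\alpha2^k}{l\,|S_l|\,\Lambda_k^4}\Big).\tag{9}$$
Call epoch $k$ *ripe* if $l,\sigma,\mu\le2^k$, and the right guess has $W\ge4000T$ and $b/(2\sigma)\ge E$. By (9), the epoch is ripe whenever $2^k\ge C\Lambda_k^{10}X/\alpha$, for a suitable constant $C$. So there is a $k_1$ with $2^{k_1}=O(\Lambda^{10}X/\alpha)$ such that all epochs $k\ge k_1$ are ripe. In a ripe epoch, let $w=v-4000/W$, where $W$ is the scale of the right guess. Note that $-2\le w\le1$.

*Claim 1: the shortfall of a trial never exceeds $B$.* An action has shortfall at most 2, so the shortfall of a run never exceeds $b+2\le2b$. There are $(k+1)^2$ guesses at each level, and $\sum_{i\le2^k}1/i\le k+1$. So the values $2b$ sum to at most $B$.

*Claim 2: with probability at least $1-\delta$, no trial with $u\le w$ in a ripe epoch fails.* Such a trial can fail only if its run of the right guess does. Condition on the history before that run. The results of exploring are fixed, so this history determines the actions that HOLD would be given at each state of $S_l$. They include the benchmark's action, since $\lfloor b/(2\sigma)\rfloor\ge E$ and $\mu\ge m$. By Lemma A.2, HOLD faces a cost problem with at most $\sigma\mu$ pairs that has a certificate, and it plays at most $n$ actions before the epoch ends.

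By Proposition A.4, with probability at least $1-\delta4^{-k-1}$, the total shortfall of the actions chosen by HOLD never exceeds $W\Gamma=b/2$. The plays of $a_0$ add at most $b/2$. So the run does not fail. Each trial begins with $a_0$, so epoch $k$ has at most $2^k$ trials. The claim follows, since $\sum_k2^k\delta4^{-k-1}\le\delta$.

From now on, assume that the event in Claim 2 holds. Consider a ripe epoch, let $t$, $R$, and $q$ be as in (1), and put $\Delta=wt-R$.

*Claim 3: $\Delta\le(3k+4)B$ after every action of the epoch.* We show by induction that $\Delta\le(3q+1)B$ at the start of each trial. Initially, $\Delta=w\le1\le B$. There are two cases for the inductive step.

- If $\Delta\le3qB$, then $u\ge w$ by (1). By Claim 1, $\Delta$ stays at most $(3q+1)B$ throughout the trial, whether or not it succeeds.
- If $3qB<\Delta\le(3q+1)B$, then $0<w-u\le B/t$. The trial lasts for time at most $t+1\le2t$, so by Claim 1, $\Delta$ increases by at most $2B+B$ during it. By Claim 2, the trial succeeds unless the epoch ends first. Thus $q$ increases by 1 before the next trial, as required.

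In both cases, $\Delta\le(3q+4)B$ during the trial. Each success at least doubles $t$, and $1\le t<2^k+1$ at the start of each trial. So $q\le k$, which proves the claim.

We now return to absolute time. We have $(3k+4)B\le\alpha2^k/8$ and, by (9), $(v-w)2^k=O(\Lambda_k^{10}Y/\alpha)$. The actions that straddle the endpoints of an interval change the calculation by only $O(1)$. So, for $k\ge k_1$ and $2^k\le t\le2^{k+1}$,
$$v(t-2^k)-\big(R(t)-R(2^k)\big)\le\alpha2^k/8+O(\Lambda_k^{10}Y/\alpha).\tag{10}$$
There is a $k_2\ge k_1$, with $2^{k_2}=O(\Lambda^{10}(X/\alpha+Y/\alpha^2))$, such that the right side of (10) is at most $\alpha2^k/4$ for all $k\ge k_2$. Let $t'=2^{k_2}$. Summing (10) over the epochs, we get, for all $t\ge t'$,
$$v(t-t')-\big(R(t)-R(t')\big)\le\alpha t/2.\tag{11}$$
For $t\ge2t'$, this is at most $\alpha(t-t')$, which gives the warm-up time.

For the learning time, note that $v2^{k_1}-R(2^{k_1})\le2^{k_1+1}$. Add (10) for all later epochs, and use the facts that $k_2=O(\Lambda)$ and $Y\le X$. We get, for all $t\ge t'$,
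$$vt-R(t)\le\alpha t/2+O(\Lambda^{11}X/\alpha).$$
This is at most $\alpha t$ once $t$ exceeds a suitable constant times $\Lambda^{11}X/\alpha^2$. ∎

The time $t'$ depends only on $l$, $|S_l|$, $T$, $m$, $E$, $\tau_l$, $\alpha$, and $\delta$, and the proof of (11) uses no epoch before $k_2$. A DM who knows bounds on these parameters can therefore start with epoch $k_2$. This proves the remark at the end of Section 3.

**Proof of Corollaries 3.3–3.5:** In each case we give deterministic values of $m$ and $E$ for which a benchmark exists with probability at least $1-\delta/2$. We then condition on the results of exploring, and apply Theorem 3.2.

For Corollaries 3.3 and 3.4, the optimal policy at level $l$ satisfies condition 1 of Definition 3.1 with $v=U^*-3\alpha/4$ and $T=T^l$. We take $m=|A_l|$, and choose $E$ so that all useful actions are found at every state.

- With brute-force exploration, $E=|A_l'|$ suffices.
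- If $D_l(1,t)\ge\beta$, take $E=\lceil(2|A_l|+8\ln(2|S_l|/\delta))/\beta\rceil$. While actions remain to be found, each attempt succeeds with conditional probability at least $\beta$. By the Chernoff bound, the list at a given state is incomplete after $E$ attempts with probability at most $e^{-\beta E/8}\le\delta/(2|S_l|)$.
- In general, the wait for the next action exceeds $t$ with probability at most $e^{-\Psi_l(t)}$. There are at most $|S_l||A_l|$ such waits, so a union bound gives the stated $E$.

For Corollary 3.5, take $m=E=\lceil\ln(2|S_l|/\delta)/p\rceil$. After $E$ attempts, a list has at most $m$ actions. The probability that none of them is good is at most $(1-p)^E\le\delta/(2|S_l|)$. ∎

### A.4 The lower bounds

**Proof of Theorem 4.1:** We begin with an easy family $\mathcal M^0$. Each level $i\ge2$ has time slice $\tau=1/\lceil2/\alpha\rceil$ and state set $\{0,1\}^d\cup\{s_+,s_\infty\}$. It starts at $0^d$, and keeps its state while the DM is at other levels. Its actions are as follows.

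- At each bit string there are two known *shifts*, which drop the first bit and append 0 or 1. They have length 1 and reward $1/4$.
- At each bit string there are also $k$ *tests*, which have length 1 and reward 0, and leave the state unchanged. They are discovered in a fixed order, with each play of $a_0$ succeeding with probability $\beta$.
- At $s_+$ there is one known action, with length 1 and reward 1. It leads to $s_\infty$ with probability $1/T$, and otherwise stays at $s_+$.
- At $s_\infty$ there is one known action, with length $\tau$ and reward $\tau/2$, which stays at $s_\infty$.

We reuse the name of a shift for each of the last two actions, so there are $k+2$ actions. The states $s_+$ and $s_\infty$ cannot be reached from the bit strings, so $U^*=1/4$.

There are $N_0$ triples $z=(i,s,a)$ in which $2\le i\le l$, $s$ is a bit string, and $a$ is a test. The family $\mathcal M^z$ is like $\mathcal M^0$, except that playing $a$ at $s$ in level $i$ leads to $s_+$ with probability $p=8/T$. In this family, $U^*=1/2$.

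We check the mixing time of the policy that takes a shortest path to $s$ and plays $a$ there. From $s_\infty$, its average reward over time $t\ge1$ is at least $1/2-\tau/2\ge1/2-\alpha/4$. From any other state, let $\nu$ be the time that it takes to reach $s_+$, and let $\nu'$ be the time spent there. Then $\mathbb E\nu\le d+T/8\le3T/16$ and $\mathbb E\min(\nu',T)\ge(1-1/e)T$. For $t\ge T$, the reward by time $t$, minus $t/2$, is at least
$$-\frac\nu2+\frac{\min(\nu',T)-\nu}2-1.$$
This has nonnegative expectation, since $T\ge16$. So $\mathcal M^z$ is one of the families in the theorem.

Let
$$x=\frac{N_0}{4\min(p,\beta)},\qquad t_1=\Big\lfloor\frac x{8\alpha}\Big\rfloor.$$
Then $t_1\ge x\ge N_0(T+1/\beta)/36$. In particular, $x\ge8t_0$ and $t_1\ge32T$.

Call a play of a test or of $a_0$ a *probe*. Rewards in $\mathcal M^0$ are nonnegative, so under either assumption on the algorithm, with probability at least $7/8$ we have $R(t_1)\ge(1/4-\alpha)t_1-t_0$. On this event, the number of probes by time $t_1$ is
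$$t_1-4R(t_1)\le4\alpha t_1+4t_0\le x.$$

Choose $z$ uniformly at random, and couple the executions in $\mathcal M^0$ and $\mathcal M^z$ so that they agree until $s_+$ is entered. The execution in $\mathcal M^0$ is independent of $z$. Among its first $\lfloor x\rfloor$ probes, the expected number of plays of $z$ is at most $x/N_0$, and the probability that $z$ is discovered is at most $\beta x/N_0$. So the probability that one of these probes leads to $s_+$ in $\mathcal M^z$ is at most $\min(p,\beta)\,x/N_0=1/4$. Hence there is a $z$ such that, in $\mathcal M^z$, with probability at least $5/8$ the DM has not entered $s_+$ by time $t_1$. Fix this $z$.

On this event, every action up to time $t_1$ has length 1 and reward at most $1/4$. So, for every $t'\le t_1/2$,
$$R(t_1)-R(t')\le(t_1-t'+1)/4<(1/2-\alpha)(t_1-t').$$
The warm-up time is therefore at least $t_1/2=\Omega(N_0(T+1/\beta)/\alpha)$.

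The expected number of plays of the action at $s_+$ is at most $T$, so with probability at least $7/8$ there are at most $8T$ of them. All other actions earn reward at a rate of at most $1/2$. Thus, with probability at least $1/2$, for all $t\ge t_1$,
$$R(t)\le t/2-t_1/4+4T\le t/2-t_1/8.$$
At $t=t_1/(16\alpha)\ge t_1$, this is less than $(1/2-\alpha)t$. So the learning time is $\Omega(N_0(T+1/\beta)/\alpha^2)$.

It remains to show that the worst-case warm-up time is $\Omega(N_0/\alpha^2)$. Modify $\mathcal M^0$ as follows. Delete $s_+$ and $s_\infty$, give reward 0 to the shifts and to the action at level 1, and let each test earn $1$ or $-1$ with equal probability. Call the result $\mathcal N^0$. Let $\mathcal N^z$ be the same, except that the test $z$ earns 1 with probability $1/2+2\alpha$.

In $\mathcal N^z$ we have $U^*=4\alpha$. The policy that goes to $z$ and plays it has average reward at least $4\alpha(1-(d+1)/t)$, which is at least $U^*-\alpha/4$ for $t\ge T$. So $\mathcal N^z$ is also one of the families in the theorem.

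Let $t_2=\lfloor N_0/(128\alpha^2)\rfloor$. Choose a $z$ whose expected number of plays by time $t_2$ in $\mathcal N^0$ is at most $t_2/N_0$. Each play of $z$ contributes $-\frac12\ln(1-16\alpha^2)\le16\alpha^2$ to the relative entropy of the history in $\mathcal N^0$ with respect to that in $\mathcal N^z$. Up to time $t_2$, the relative entropy is thus at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Suppose that the warm-up condition holds in $\mathcal N^z$ with some $t'\le t_2/2$. Then the event $R(t_2)-R(t')\ge3\alpha t_2/2$ has probability at least $7/8$ in $\mathcal N^z$, and hence at least $5/8$ in $\mathcal N^0$. But in $\mathcal N^0$ the rewards are martingale differences bounded by 1. By Chebyshev's inequality, the event has probability at most $4/(9\alpha^2t_2)\le1/8$ there, a contradiction. So the warm-up time in $\mathcal N^z$ is at least $t_2/2$. Taking the larger of the two lower bounds on the warm-up time completes the proof. ∎
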